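# Misalignment and Stable Rank of Power ReLU Networks under Spherically Symmetric Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer networks that learn a halfspace in $\mathbb R^d$ by gradient flow on the population logistic loss with a spherically symmetric input density. We ask whether the hidden nodes must align with the target. For activations of degree $k>1$, such as the squared ReLU, they need not. At every width, and along every trajectory whose loss tends to zero, the stable rank of the first layer converges to a number $\kappa$ from a finite set. The target direction carries the fraction $1/\kappa$ of the squared norm, and the loss is $t^{-\kappa/(\kappa+2)+o(1)}$. Aligned trajectories are therefore the slowest ones. We prove that $\kappa=\min\{k,d\}$ for large paired random initializations and for open sets of initializations at every scale. For strictly increasing activations, $\kappa$ is always an integer or $k$ itself.

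## 1 Introduction

When a neural network is trained to classify separable data, its weights diverge, and what it has learned is recorded in their direction. For homogeneous networks on finite datasets, once the loss is small, this direction converges to a KKT point of a margin maximization problem [3, 4]. Lin and Zhang [1] studied a model with no margin: a population loss with spherically symmetric inputs and labels $\mathrm{sgn}(v^\top x)$. They proved that linear networks align with $v$. For a ReLU network with two hidden nodes and a suitable initialization, they gave a rate at which at least one node approaches its target direction $\pm v$.

In this model $v$ is the only distinguished direction, and nodes parallel to $\pm v$ can classify perfectly. One might therefore regard alignment as a consequence of the symmetry. We test this by asking: **if the ReLU is replaced by its $k$-th power, where do the nodes go?**

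A heuristic suggests an answer. Take two nodes $u\pm\alpha v$ with $u\perp v$ and opposite outer signs. Their outputs cancel on the decision boundary, and the slope across it is proportional to $\alpha\|u\|^{k-1}$. Without a margin, this slope is what the loss rewards. At a fixed norm it is largest when the squared cosine between a node and $v$ is $1/k$. Our results make this precise at finite width and infinite time.

- In Section 3 we treat every width and every trajectory whose loss tends to zero. A mild sign condition on the initialization guarantees the latter. A single number $\kappa$ governs the stable rank, the alignment and the loss exponent.
- In Section 4 we determine $\kappa$. It equals $\min\{k,d\}$ for large paired random initializations of width $O(d)$. The same holds on open sets of initializations that are arbitrarily small and arbitrarily well aligned. For $k\ge d$ the first layer then becomes isotropic. For strictly increasing activations we give a formula for $\kappa$ that holds on every trajectory with vanishing loss.
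- In Section 5 we return to the network with two hidden nodes and compute their limiting angles.

### 1.1 Related Work

**Alignment and Low Rank in Two-layer Networks.** For ReLU and leaky ReLU networks with small initialization, alignment is known on symmetric or well-separated finite datasets [5, 6] and for a linear regression target [7]. On nearly orthogonal data, the stable rank of a leaky ReLU network tends to one [8]. For Gaussian inputs, sufficient weight decay drives the first layer into the teacher subspace [9]. That proof uses Stein's lemma, and our Lemma 1 is a related integration by parts. Activations of higher degree have been studied in the early phase of training [10] and at infinite width with a positive margin [11]. We know of no earlier result that ties the limiting stable rank to the degree of the activation or to the decay of the loss.

**Directional Convergence and Loss Exponents.** The zero-margin analysis of linear networks was continued in [2]. Liu et al. [12] and Kühn et al. [13] derived a $t^{-1/3}$ law for the cross-entropy of linear softmax students. In our setting, this exponent occurs exactly when the network aligns.

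Our argument follows the theory of characteristic exponents of Kurdyka, Mostowski and Parusiński [14, Propositions 4.2 and 6.2] and the o-minimal method of [20], which Ji and Telgarsky [4] applied to finite datasets. These results require an analytic or definable objective, and we do not know that the population loss has either property. Lemma 2 is designed to get around this.

## 2 Preliminaries

Let $d\ge2$, let $v\in\mathbb R^d$ be a unit vector, and let $y(x)=\mathrm{sgn}(v^\top x)$. The network and the objective are
$$\phi(x,W)=\sum_{i=1}^m a_i\sigma(w_i^\top x),\qquad L(W)=\mathbb E_{x\sim\mathcal D}\,\ell\big(y(x)\phi(x,W)\big),\qquad \ell(z)=\ln(1+e^{-z}).$$
The matrix $W\in\mathbb R^{m\times d}$ has rows $w_i^\top$. As in [1], the outer weights $a_i\in\{\pm1\}$ are fixed. The following assumptions hold throughout.

**Assumption 1.** $\sigma(z)=z_+^k-b(-z)_+^k$, where $k>1$ is rational and $0\le b\le1$.

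**Assumption 2.** $\mathcal D$ has a density $p(\|x\|)$, where $p$ is non-increasing and $p(0)-p(r)=O(r)$. Moreover, $\mathbb E\|x\|^{2k}<\infty$.

The squared ReLU is $(k,b)=(2,0)$, and the cubic activation is $(3,1)$. The standard Gaussian and the uniform distribution on a ball satisfy Assumption 2.

A *gradient flow* is any solution of $\dot W=-\nabla L(W)$. Solutions exist for all $t\ge0$, because $L$ is $C^1$ and $\|W(t)-W(0)\|^2\le tL(W(0))$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\overline W=W/\|W\|$, and $\theta(\cdot,\cdot)$ for the angle between vectors. The *stable rank* of $W$ is $\|W\|^2/\|W\|_{\rm op}^2$. Constants in $\lesssim$ and $\asymp$ depend only on $\mathcal D$, $\sigma$ and $a$. We set $\kappa_*=\min\{k,d\}$ and
$$R=\|W\|,\quad \tau=\ln R,\quad \lambda=\ln\frac1L,\quad \gamma=-\frac{\langle W,\nabla L\rangle}{L},\quad \Gamma=\frac{R\|\nabla L\|}{L}.$$
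Thus $|\gamma|\le\Gamma$. While $\Gamma>0$ we may use $\lambda$ as time. With $S=(1-\gamma^2/\Gamma^2)^{1/2}$, the flow satisfies
$$\frac{dt}{d\lambda}=\frac{R^2}{L\Gamma^2},\qquad \Big\|\frac{dW}{d\lambda}\Big\|=\frac R\Gamma,\qquad \frac{d\tau}{d\lambda}=\frac{\gamma}{\Gamma^2},\qquad \Big\|\frac{d\overline W}{d\lambda}\Big\|=\frac S\Gamma. \tag{1}$$

Let $\omega$ be uniform on the unit sphere, and put $s=v^\top\omega$ and $q=y(\omega)\phi(\omega,W)$. Spherical symmetry and homogeneity give
$$L(W)=\mathbb E_\omega\Psi(q),\qquad \Psi(z):=\mathbb E_x\,\ell(\|x\|^kz).$$
We record the basic properties of this representation, which are proved in Appendix A.

**Proposition 1.** Let $\mu=\mathbb E\|x\|^k$.

1. $\Psi$ is $C^2$, $\Psi>0>\Psi'$, and $\Psi(-z)=\Psi(z)+\mu z$. There is $c_*>0$ such that, for $j=0,1,2$ and $z\to+\infty$,
$$z^j\frac{d^j}{dz^j}\big(\Psi(z)-c_*z^{-d/k}\big)=O(z^{-(d+1)/k}).$$
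2. The function $H(z):=d\,\Psi(z)+kz\Psi'(z)$ satisfies $0\le H\lesssim\Psi\min\{1,\Psi\}^{1/d}$.
3. $(\gamma+\tfrac34)L\lesssim\mathbb E_\omega\min\{1,\Psi(q)\}\asymp\mathbb E_x|\ell'(y\phi)|$.
4. $(1+R)^{-\kappa_*}\lesssim L\lesssim(1+R)^k$.

## 3 Two-layer Networks of Arbitrary Width

The proofs for this section are in Appendix B.

### 3.1 Consequences of Spherical Symmetry

As observed for two nodes in [1, Proposition 4], each $a_iv^\top w_i$ is non-decreasing along the flow, because
$$-a_iv^\top\nabla_{w_i}L=\mathbb E_x\big[|\ell'(y\phi)|\,|v^\top x|\,\sigma'(w_i^\top x)\big]=\mathbb E_\omega\big[|\Psi'(q)|\,|s|\,\sigma'(w_i^\top\omega)\big]\ge0. \tag{2}$$
These integrands have a fixed sign, so the gradient in $W$ controls the variation of the loss in $x$. Combining this with linear changes of the input that preserve the labels gives the following lemma.

**Lemma 1.** The matrix $Q=-W^\top\nabla L/L$ satisfies
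$$\|Qv-v\|\lesssim L^{1/d}(1+\Gamma),\qquad e^\top Qe\le1\quad\text{for every unit vector }e\perp v.$$

**Proposition 2.** There is $L_*>0$ such that $L\le L_*$ implies $\Gamma\ge1/2$. A gradient flow satisfies $L\to0$ in either of the following cases.

1. $L\le L_*$ at some time.
2. There are nodes $i,j$ with $a_i=1$, $v^\top w_i(0)>0$ and $a_j=-1$, $v^\top w_j(0)<0$.

**Remark 1.** Suppose that $m_+$ outer weights are positive and $m_-$ are negative. Independent centered Gaussian weights of any variance satisfy the second condition with probability $(1-2^{-m_+})(1-2^{-m_-})$.

### 3.2 Gradient Flow

If $-\nabla L$ is parallel to $W$, then $Q=\gamma\overline W^\top\overline W$, and Lemma 1 describes the singular values of $W$. To show that the flow approaches this situation, we prove that $\Gamma$ is large outside finitely many bands in the $(\tau,\lambda)$ plane.

**Lemma 2.** There exist constants $B,\tau_0>0$, finitely many $C^1$ functions $h_j$ on $[\tau_0,\infty)$, and a positive, non-increasing, integrable function $\epsilon$ on $[\tau_0,\infty)$ with the following properties. We have $|h_j'|\le k+1$, $h_j'\to\kappa_j\le\kappa_*$, and $|h_i-h_j|>2B$ for $i\ne j$. For every $W$ with $\tau\ge\tau_0$:

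- (a) if $\Gamma\le2k+2$, then $|\lambda-h_j(\tau)|<B$ for some $j$;
- (b) if $|\lambda-h_j(\tau)|\le B$, then $|\gamma-h_j'(\tau)|\le\epsilon(\tau)(1+\Gamma)$;
- (c) $|\gamma-\lambda/\tau|\le\epsilon(\tau)(\tau+\Gamma)$.

Let $\mathcal K\subset[1,\kappa_*]$ be the set of those $\kappa_j$ that are at least $1$. This finite set does not depend on the initialization.

**Theorem 1.** For every gradient flow with $L\to0$ there is $\kappa\in\mathcal K$ such that, as $t\to\infty$,
$$\frac{\|W\|^2}{\|W\|_{\rm op}^2}\to\kappa,\qquad \overline W^\top\overline W\,v\to\frac v\kappa,\qquad L=t^{-\frac{\kappa}{\kappa+2}+o(1)},\qquad \|W\|=t^{\frac1{\kappa+2}+o(1)}.$$
In particular,
$$\frac{\sum_i(v^\top w_i)^2}{\sum_i\|w_i\|^2}\to\frac1\kappa .$$

**Remark 2.** The target is always an asymptotic top singular vector, but it carries all of the norm only when $\kappa=1$. Hence the first layer aligns with $v$ if and only if $L=t^{-1/3+o(1)}$. Every other trajectory with $L\to0$ is polynomially faster.

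## 4 The Limiting Stable Rank

We now determine $\kappa$, leaving the proofs to Appendix C. For $\beta>0$ and a matrix $\Xi$ with rows $\xi_i^\top$, define
$$M_\beta(\Xi)=\mathbb E_x\Big(|v^\top x|\sum_i\sigma'(\xi_i^\top x)\Big)^{-\beta}.$$
Call $\Xi$ *$\beta$-regular* if $M_\beta$ is bounded on a neighborhood of $\Xi$.

**Lemma 3.** $\Xi$ is $\beta$-regular in each of the following cases.

1. $\sum_i\sigma'(\xi_i^\top x)>0$ for all $x\ne0$, and $k\beta<\kappa_*$.
2. $b>0$ and $k\beta<\min\{k,\operatorname{rank}\Xi\}$.
3. $b>0$, some $\xi_i$ is not a multiple of $v$, and $\beta<\min\{1,1/(k-1)\}$.

**Proposition 3.** Let $\Xi$ be $\beta$-regular with $\|\Xi\|=1$. There are $\delta,R_0>0$ with the following property. If a gradient flow satisfies $L\le1$, $R\ge R_0$ and $\|\overline W-\Xi\|\le\delta$ at some time, then $L\to0$ and $\kappa\ge k\beta$.

The condition $L\le1$ does not require the network to classify well. The zero function has loss $\ln2$.

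### 4.1 Paired Initialization

We first use the standard device of duplicating the nodes with opposite outer signs, so that the initial output vanishes [18]. It requires no knowledge of $v$.

**Theorem 2.** Let $m=2n$. For $i\le n$, let $a_i=1$, $a_{n+i}=-1$ and $w_i(0)=w_{n+i}(0)=\Lambda\xi_i$. Suppose that
$$\sum_{i=1}^n\sigma'(\xi_i^\top x)>0\qquad\text{for all }x\ne0. \tag{3}$$
Then for all sufficiently large $\Lambda$, every gradient flow has $L\to0$ and $\kappa=\min\{k,d\}$. If $k\ge d$, then also $\overline W^\top\overline W\to I_d/d$.

**Remark 3.** Let the $\xi_i$ be independent standard Gaussians. For $b>0$, condition (3) holds almost surely once $n\ge d$. For $b=0$, it says that the $\xi_i$ lie in no closed half-space through the origin. By Wendel's theorem [19], this has probability $1-2^{1-n}\sum_{j=0}^{d-1}\binom{n-1}{j}$, which is $1-e^{-\Omega(n)}$ for $n\ge3d$.

Thus a squared ReLU network initialized in this way reaches stable rank $2$, keeps half of its squared norm orthogonal to $v$, and has loss $t^{-1/2+o(1)}$. The orthogonal part is not a remnant of the initialization, since its norm tends to infinity.

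### 4.2 Initialization at Any Scale

The next result shows that a large scale is not the cause of misalignment. Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $v^\perp$. For $\alpha,\rho>0$, let $W_{\alpha,\rho}$ be the network with the following $m=4(d-1)$ pairs of outer weight and node:
$$\big(a,\ a\alpha v\pm\rho e_j\big),\qquad a\in\{\pm1\},\quad 1\le j\le d-1.$$

**Theorem 3.** For all $\alpha,\rho>0$, every gradient flow started in some open neighborhood of $W_{\alpha,\rho}$ has $L\to0$ and $\kappa=\min\{k,d\}$. For the flow started at $W_{\alpha,\rho}$ itself, every node satisfies $\cos\theta(a_iw_i,v)\to\kappa_*^{-1/2}$.

For the squared ReLU, these nodes move to $45^\circ$ from their targets, however small their initial angle is.

### 4.3 Strictly Increasing Activations

**Theorem 4.** Let $b>0$. For every gradient flow with $L\to0$ and every limit point $W_*$ of $\overline W(t)$,
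$$\kappa=\min\{k,\operatorname{rank}W_*\}.$$

**Remark 4.** Hence $\kappa\in\{1,2,\dots,\lfloor k\rfloor,k\}$ when $b>0$. For $1<k\le2$, the fraction of the squared norm along $v$ tends either to $1$ or to $1/k$, whatever the width.

## 5 Two-layer Network with Two Hidden Nodes

We specialize to the architecture of [1], namely $\phi=\sigma(w_1^\top x)-\sigma(w_2^\top x)$, and write $\theta_i=\theta(w_i,v)$. We do not assume that $w_1(0)$, $w_2(0)$ and $v$ are coplanar. The proof is in Appendix D.

**Corollary 1.** Consider a gradient flow with $L\to0$.

1. If $b=0$, then $\theta_1\to0$, $\theta_2\to\pi$ and $\kappa=1$.
2. If $b>0$, then $\theta(w_1-w_2,v)\to0$. Either $\kappa=1$, or
$$\kappa=\min\{k,2\},\qquad \cos\theta_1\to\kappa^{-1/2},\qquad \cos\theta_2\to-\kappa^{-1/2}. \tag{4}$$

Moreover, if $b>0$ and $w_1(0)=w_2(0)=\Lambda\xi$ with $\xi\notin\mathbb Rv$, then $L\to0$ and (4) hold for all sufficiently large $\Lambda$.

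So $w_1-w_2$ can recover the target while neither node aligns with it.

## 6 Conclusion

We have shown that a linear target and spherically symmetric data do not force the hidden nodes to align. For activations of degree $k>1$, one number determines the limiting stable rank, the alignment and the decay of the loss. On the fastest trajectories it equals $\min\{k,d\}$.

We have not determined $\kappa$ for independent, unpaired Gaussian weights, although Theorems 1 and 4 apply to them under the sign condition. We also do not prove that the whole matrix $\overline W(t)$ converges, and our thresholds are not explicit. Gradient descent, a trained second layer, and inputs supported on a sphere remain to be treated.

## Appendix A. Missing Proofs in Section 2

**Proof of Proposition 1.**

1) Smoothness follows from the moment assumption, and the identity follows from $\ell(-z)=\ell(z)+z$. Let $g(z)$ be $z^j\ell^{(j)}(z)$ with $j\le2$, or $|\ell'(z)|$. Each of these decays exponentially as $z\to+\infty$. For $z>0$, rescaling $x$ gives
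$$\mathbb E\,g(\|x\|^kz)=z^{-d/k}\!\int g(\|x\|^k)\,p(z^{-1/k}\|x\|)\,dx=z^{-d/k}\Big(p(0)\!\int g(\|x\|^k)\,dx+O(z^{-1/k})\Big). \tag{5}$$
For the first three choices, the left side is $z^j\Psi^{(j)}(z)$. The main term is $z^j$ times the $j$-th derivative of $p(0)\int\ell(\|x\|^kz)\,dx=:c_*z^{-d/k}$.

2) The function $c\mapsto c^d\Psi(c^kz)=\int\ell(\|x\|^kz)\,p(\|x\|/c)\,dx$ is non-decreasing, and its derivative at $c=1$ is $H(z)$. Hence $H\ge0$. By part 1, $H=O(z^{-(d+1)/k})$ at $+\infty$ and $H=O(|z|)$ at $-\infty$. This gives the upper bound.

3) By homogeneity, $\gamma L=-k\,\mathbb E[q\Psi'(q)]$. The function $-kz\Psi'(z)+\frac34\Psi(z)$ is $O(\Psi)$ at $+\infty$. At $-\infty$ it is asymptotic to $-(k-\frac34)\mu|z|$. It is therefore at most $C\min\{1,\Psi\}$. The equivalence follows from (5) with $g=|\ell'|$, together with $\frac12\le|\ell'|\le1$ on the negative axis.

4) Since $|q|\le CR^k$, part 1 gives $(1+R)^{-d}\lesssim L\lesssim(1+R)^k$. Let $\omega'=\omega-2sv$. For $s\neq0$, the points $\omega$ and $\omega'$ have opposite labels, so $q(\omega)+q(\omega')\le CR^k|s|$. Thus $q\le C$ on at least half of the set $\{|s|\le(1+R)^{-k}\}$. Hence $L\gtrsim(1+R)^{-k}$. ∎

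## Appendix B. Missing Proofs in Section 3

**Proof of Lemma 1.** Let $\nabla_\omega$ be the spherical gradient, taken separately on the two open hemispheres. We have $\|\nabla_\omega q\|\le\sum_i\|w_i\|\sigma'(w_i^\top\omega)$. By (2) and the Cauchy–Schwarz inequality,
$$\mathbb E\big[|s|\,\|\nabla_\omega\Psi(q)\|\big]\le\sum_i\|w_i\|\,|v^\top\nabla_{w_i}L|\le R\|\nabla L\|=\Gamma L. \tag{6}$$

Let $e,u$ be unit vectors with $u=v$ or $e\perp v$. The vector field $X=(u^\top\omega)\big(e-(e^\top\omega)\omega\big)$ is tangent to the sphere and to the equator $\{s=0\}$. Its spherical divergence is $e^\top u-d(e^\top\omega)(u^\top\omega)$. Since $\phi$ depends only on $Wx$ and is $k$-homogeneous in $x$,
$$\langle\nabla L,Weu^\top\rangle=\mathbb E\big[X\cdot\nabla_\omega\Psi(q)+kq\Psi'(q)(e^\top\omega)(u^\top\omega)\big].$$
Integrate by parts on each hemisphere. There is no boundary term, so
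$$e^\top Qu=e^\top u-\frac1L\,\mathbb E\big[H(q)(e^\top\omega)(u^\top\omega)\big].$$
Taking $u=e\perp v$ and using $H\ge0$ proves the second claim. Taking $u=v$ gives $\|Qv-v\|\le\mathbb E[|s|H(q)]/L$.

The function $f=|s|\Psi(q)$ is Lipschitz on the whole sphere. By (6), $\|f\|_{W^{1,1}}\le(2+\Gamma)L$. On the sphere, $W^{1,1}$ embeds in $L^{d/(d-1)}$. Proposition 1(2) and Hölder's inequality now give
$$\mathbb E[|s|H(q)]\lesssim\|f\|_{d/(d-1)}\big(\mathbb E\min\{1,\Psi(q)\}\big)^{1/d}\lesssim(1+\Gamma)L^{1+1/d}.\qquad∎$$

**Proof of Proposition 2.** Since $\|Qv\|\le\Gamma$, Lemma 1 gives $1\le\Gamma+CL^{1/d}(1+\Gamma)$. So $\Gamma\ge1/2$ when $L$ is small.

1) From that time on, $\frac{d}{dt}L^{-1}=\Gamma^2/R^2\ge1/(4R^2)$. Since $R^2=O(1+t)$, we get $L\to0$.

2) The function $\|\nabla L\|^2$ is integrable in time. Choose $t_n\to\infty$ with $t_n\|\nabla L\|^2\to0$, so that $(1+R)\|\nabla L\|\to0$ along $t_n$. The functions $\Psi(q)$ are bounded in $L^1$. By (6) and the Poincaré inequality on the caps $\{s>\delta\}$, a subsequence converges almost everywhere on $\{s>0\}$ to a constant $c\ge0$.

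Suppose that $c>0$. Then $|\Psi'(q)|$ converges there to a positive constant. Since $v^\top w_i$ is non-decreasing, we have $w_i^\top\omega\ge v^\top w_i(0)/2$ on at least half of the cap $\{s\ge1/2\}$. Thus (2) stays bounded away from zero, which contradicts $\nabla L\to0$. Hence $c=0$. The same argument with node $j$ applies on $\{s<0\}$.

Along a subsequence we therefore have $\mathbb E\min\{1,\Psi(q)\}\to0$ and $|\gamma|L\le R\|\nabla L\|\to0$. Proposition 1(3) gives $L\to0$ along it, and $L$ is monotone in time. ∎

**Proof of Lemma 2.** *Definable* means definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. This class contains the semialgebraic functions, $\exp$, $\ln$ and $\arctan$. It is closed under first-order definitions, including derivatives, suprema and infima. We use three known facts.

- *Choice* [17]. A definable family of nonempty sets has a definable selection.
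- *Uniform monotonicity* [17]. In a definable family of functions of one real variable, each domain splits into a uniformly bounded number of points and open intervals on which the function is $C^1$ and monotone.
- *Integration* ([16]; [15, Theorem 1.3]). If $g(\xi,x)$ is semialgebraic and Lebesgue integrable in $x$ for every $\xi$, then $\int g(\xi,x)\,dx$ is a finite sum of products of globally subanalytic functions and their logarithms. In particular it is definable.

The last fact applies to $\mathbb E_\omega$, by integrating $g(\xi,x/\|x\|)$ over the unit ball. Since $k$ is rational, $q$ is semialgebraic in $(W,\omega)$.

*Step 1: a definable substitute for the loss.* Choose semialgebraic $C^2$ functions $\tilde\Psi:\mathbb R\to(0,\infty)$ and $\zeta:\mathbb R\to(-1,1)$, with $\zeta'>0$, such that for all large $z>0$,
$$\tilde\Psi(z)=c_*z^{-d/k},\qquad\tilde\Psi(-z)=\mu z,\qquad\zeta(\pm z)=\pm\big(1-z^{-1/(2k)}\big).$$
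Define $\chi$ on $(-1,1)$ by $\Psi=\tilde\Psi\cdot(\chi\circ\zeta)$. By Proposition 1(1),
$$(z\partial_z)^j(\Psi/\tilde\Psi-1)=O(|z|^{-1/k})\qquad(j=0,1,2,\ \ |z|\to\infty).$$
In the variable $r=1-|\zeta|$, this reads $(r\partial_r)^j(\chi-1)=O(r^2)$. Hence $\chi\asymp1$, $\chi''$ is bounded, $\chi(1^-)=1$ and $\chi'(1^-)=0$. Taylor's formula gives $\chi(\zeta)=1+\int_{-1}^1\chi''(u)(u-\zeta)_+\,du$.

For $u\in[-1,1]$ set
$$\tilde L=\mathbb E\tilde\Psi(q),\qquad\tilde\lambda=-\ln\tilde L,\qquad G(W,u)=\frac{\mathbb E\big[\tilde\Psi(q)(u-\zeta(q))_+\big]}{\tilde L}\in[0,2].$$
Let $\nabla G$ be the expression obtained by differentiating in $W$ under the expectations, with the convention $(z_+)'=\mathbf 1_{z>0}$. It is locally bounded in $W$, uniformly in $u$. The functions $\tilde\lambda$, $G$ and $\nabla G$ are definable. By Fubini's theorem,
$$L/\tilde L=1+\int_{-1}^1\chi''(u)G\,du,\qquad\nabla(L/\tilde L)=\int_{-1}^1\chi''(u)\nabla G\,du.$$
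Let $\Delta_\perp$ denote the component of a matrix $\Delta$ orthogonal to $W$, and put
$$N_W(\Delta)=\frac{\|\Delta_\perp\|}{R}+\sup_u|\langle\nabla G(W,u),\Delta\rangle|.$$
This seminorm is definable, and we have shown that
$$|\lambda-\tilde\lambda|\lesssim1,\qquad|\langle\nabla\lambda-\nabla\tilde\lambda,\Delta\rangle|\lesssim N_W(\Delta). \tag{7}$$

*Step 2: definable curves have bounded length.* We claim that in any definable family of curves $l\mapsto W(l)\ne0$, the integrals $\int N_{W(l)}(W'(l))\,dl$ are uniformly bounded.

Choose $u(l)$, definably in the family, attaining at least half of the supremum in $N_W(W')$. Split each domain into boundedly many points and intervals, so that on each interval $W$ and $u$ are $C^1$, and $u$, $G(W,u)$ and all entries of $\overline W$ are monotone. On one such interval, the first term of $N$ equals $\|\overline W'\|$ and has integral at most $2md$.

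By Fubini's theorem and the almost-everywhere chain rule for $z_+$,
$$\frac{d}{dl}G(W,u)=\langle\nabla G,W'\rangle+\frac{\mathbb E[\tilde\Psi(q)\mathbf 1_{\zeta(q)<u}]}{\tilde L}\,u'\qquad\text{for almost every }l.$$
The coefficient of $u'$ lies in $[0,1]$. Both $G(W,u)$ and $u$ vary by at most $2$ on the interval, so $\int|\langle\nabla G,W'\rangle|\,dl\le4$ there. The claim follows.

*Step 3: part (a).* Suppose that $\Gamma\le2k+2$. Since $\|\nabla\lambda\|=\Gamma/R$, inequality (7) gives a constant $C_1$ with
$$|\langle\nabla\tilde\lambda,\Delta\rangle|\le C_1N_W(\Delta)\qquad\text{for all }\Delta\perp W.$$
Let $Z$ be the set of all $W\neq0$ that satisfy this last condition. It is definable. Let $I_\tau$ be the set of values of $\tilde\lambda$ on $Z\cap\{R=e^\tau\}$.

For $l\in I_\tau$, choose definably $W(\tau,l)\in Z$ with $R=e^\tau$ and $\tilde\lambda=l$. Wherever $\partial_lW$ exists, it is orthogonal to $W$, so $1\le C_1N_W(\partial_lW)$. By Step 2, the measure of $I_\tau$ is bounded uniformly in $\tau$.

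For large $\tau$, the number of connected components of $I_\tau$ is constant. Their infima are definable functions $h_j(\tau)$, and each component has bounded length. By Proposition 1(4),
$$-k\tau-C\le h_j(\tau)\le\kappa_*\tau+C.$$
Each $h_j$ is eventually $C^1$ with monotone derivative, so $h_j'\to\kappa_j\in[-k,\kappa_*]$. Each difference $h_i-h_j$ is either bounded or tends to $\pm\infty$. Keep one function from each class with bounded differences. Taking first $B$ and then $\tau_0$ large proves (a) and the stated properties of the $h_j$.

*Step 4: parts (b) and (c).* On $\{\tau\ge\tau_0\}$, the functions $F_0=\tilde\lambda/\tau$ and $F_j=\arctan(\tilde\lambda-h_j(\tau))$, $j\geq1$, are bounded, definable and $C^1$. Define
$$\epsilon_0(\tau)=\sup_{\|W\|=e^\tau}\ \inf_{\Delta:\ \langle W,\Delta\rangle=R^2}\Big[N_W(\Delta)+\sum_{j\ge0}|\langle\nabla F_j,\Delta\rangle|\Big].$$
This function is definable. It is finite, as the choice $\Delta=W$ shows.

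Choose a definable curve $W(\tau)$ with $\|W(\tau)\|=e^\tau$ on which the infimum is at least $\epsilon_0(\tau)/2$. The direction $\Delta=W'(\tau)$ is admissible. For this direction the bracket is integrable in $\tau$, by Step 2 and because each $F_j(W(\tau))$ is bounded and piecewise monotone. Hence $\epsilon_1=\epsilon_0+\tau^{-2}$ is integrable. Being positive and definable, it is eventually non-increasing.

Now fix any $W$, and choose an admissible $\Delta$ whose bracket is at most $\epsilon_1(\tau)$. Then $\|\Delta-W\|\le\epsilon_1R$ and $\langle\nabla\tau,\Delta\rangle=1$. Put $A=\langle\nabla\tilde\lambda,\Delta\rangle$. Since $\gamma=\langle\nabla\lambda,W\rangle$, inequality (7) yields
$$|\gamma-A|\lesssim\epsilon_1(1+\Gamma).$$
The bounds on $\langle\nabla F_j,\Delta\rangle$ read
$$|A-\tilde\lambda/\tau|\le\epsilon_1\tau,\qquad|A-h_j'|\le\epsilon_1\big(1+(\tilde\lambda-h_j)^2\big).$$
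Also $|\lambda-\tilde\lambda|/\tau\lesssim1/\tau\le\epsilon_1\tau$. Parts (b) and (c) follow with $\epsilon=C\epsilon_1$, after increasing $\tau_0$. ∎

**Proof of Theorem 1.** By Proposition 1(4), we may decrease $L_*$ so that $L\le L_*$ also implies $\tau\ge\tau_0$ and $\lambda\le(k+1)\tau$. Start from a time at which $L\le L_*$, and use $\lambda$ as time. Let $D_j=\lambda-h_j(\tau)$. By (1),
$$\frac{dD_j}{d\lambda}=1-\frac{h_j'\gamma}{\Gamma^2}. \tag{8}$$

*The flow settles in one band.* If $|D_j|=B$, then $|D_i|\ge B$ for all $i$. Lemma 2(a) then gives $\Gamma>2k+2$, so (8) exceeds $1/2$. Thus $D_j$ takes each of the values $\pm B$ at most once, and crosses it upward. We note for later use that
$$\text{if }L\le L_*\text{ and }D_j\ge B\text{ at some time, then }D_j>B\text{ at all later times.} \tag{9}$$

If eventually $|D_j|>B$ for all $j$, then $d\tau/d\lambda\le1/\Gamma<1/(2k+2)$. This contradicts $\lambda\le(k+1)\tau$. So there is $j$ with $|D_j|<B$ from some time on. Set $\kappa=\kappa_j$. Then $\lambda/\tau\to\kappa$.

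*The gradient becomes radial.* Since $\Gamma\ge1/2$, equation (8) and Lemma 2(b) give
$$\frac{dD_j}{d\lambda}=S^2+\frac{\gamma(\gamma-h_j')}{\Gamma^2}\ge S^2-3\epsilon\Big(\frac{\lambda}{k+1}\Big)$$
for large $\lambda$. As $D_j$ is bounded, $\int^\infty S^2\,d\lambda<\infty$. Hence $\eta_n=\int_n^{n+1}S\,d\lambda\to0$.

By (1), $\overline W$ moves by at most $2\eta_n$ on $[n,n+1]$. Call a time in this interval *good* if $S\le2\eta_n$. At least half of the interval is good.

Along good times, $|\gamma|/\Gamma\to1$. Lemma 2(b) shows first that $\Gamma$ is bounded along them, and then that $\gamma\to\kappa$. Therefore, along good times,
$$-R\nabla L/L=\kappa\overline W+o(1),\qquad Q=\kappa\overline W^\top\overline W+o(1).$$

*The limits.* Every limit point $W_*$ of $\overline W$ is a limit along good times. By Lemma 1, $\kappa W_*^\top W_*v=v$, and $\kappa\|W_*e\|^2\le1$ for all unit $e\perp v$. Thus $\|W_*\|_{\rm op}^2=1/\kappa$. Since $\|W_*\|=1$, we have $\kappa\ge1$. The first two limits follow by compactness.

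Finally, (1) gives
$$\frac{dt}{d\lambda}=\Gamma^{-2}e^{(1+2/\kappa+o(1))\lambda}.$$
We have $\Gamma\ge1/2$ throughout, and $\Gamma$ is bounded at good times. Integrating gives $\ln t=(1+2/\kappa+o(1))\lambda$, which yields both rates. ∎

## Appendix C. Missing Proofs in Section 4

**Proof of Lemma 3.** In all three cases $k\beta<d$, so $\mathbb E\|x\|^{-k\beta}<\infty$. By homogeneity and spherical symmetry, we may replace $x$ by a standard Gaussian vector at the cost of a constant factor.

In cases 1 and 2, there is $c>0$ such that every $W$ near $\Xi$ satisfies
$$\sum_i\sigma'(w_i^\top x)\ge c\|\Pi x\|^{k-1}$$
for an orthogonal projection $\Pi$ of rank $r$. In case 1, take $\Pi=I$ and $r=d$. In case 2, the sum is $\gtrsim\|Wx\|^{k-1}$. There we take $r=\operatorname{rank}\Xi$ and project onto the top $r$ right singular vectors of $W$.

Choose orthonormal coordinates $x_1,\dots,x_r$ on the range of $\Pi$ whose last $r-1$ axes are orthogonal to $v$. We have $\beta<1$ and $(k-1)\beta<r-\beta$. So we can write $(k-1)\beta=\sum_{j\le r}\beta_j$, with $0\le\beta_1<1-\beta$ and $0\le\beta_j<1$ for $j\ge2$. By independence and Hölder's inequality,
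$$\mathbb E\big[|v^\top x|^{-\beta}\|\Pi x\|^{-(k-1)\beta}\big]\le\mathbb E\Big[|v^\top x|^{-\beta}\prod_{j\le r}|x_j|^{-\beta_j}\Big]\le\mathbb E|x_1|^{-\beta-\beta_1}\prod_{j=2}^r\mathbb E|x_j|^{-\beta_j}.$$
This bound is finite and does not depend on $W$.

In case 3, $\sigma'(w_i^\top x)\ge kb|w_i^\top x|^{k-1}$. For $w_i$ near $\xi_i$, the density of $(v^\top x,w_i^\top x)$ is at most a constant times one fixed product Gaussian density. The claim follows because $\beta<1$ and $(k-1)\beta<1$. ∎

**Proof of Proposition 3.** Choose $\delta\le1/2$ so that $M_\beta$ is bounded within distance $3\delta$ of $\Xi$. Constants in this proof may depend on this bound and on $\beta$. Choose $\kappa'\in(0,k\beta)$ larger than every $\kappa_j$ that is less than $k\beta$.

Let $W_1$ be the weights at the given time, and write $R_1=\|W_1\|=e^{\tau_1}$. Stop the flow as soon as $\|W-W_1\|=\delta R_1$ or $\lambda\ge\kappa'\tau_1$. Until then, $\|\overline W-\Xi\|\le3\delta$, $|\tau-\tau_1|\le1$ and $\lambda\ge0$. We bound $1/\Gamma$ in two cases.

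Suppose first that $\gamma<-1/2$. Lemma 2(c) gives $1/2<\epsilon(\tau)(\tau+\Gamma)$. Since $\epsilon$ is non-increasing and integrable, $\tau\epsilon(\tau)\to0$. For large $R_0$ we conclude that $1/\Gamma\le4\epsilon(\tau_1-1)$.

Suppose next that $\gamma\ge-1/2$. Let $V=|v^\top x|\sum_i\sigma'(w_i^\top x/R)$, and abbreviate $\ell'(y\phi)$ to $\ell'$. Summing (2) over the nodes gives
$$\mathbb E[|\ell'|V]\le\sqrt m\,\Gamma LR^{-k}.$$
By Proposition 1(3), Hölder's inequality and $|\ell'|\le1$,
$$L^{1+1/\beta}\lesssim(\mathbb E|\ell'|)^{1+1/\beta}\le\mathbb E[|\ell'|V]\,M_\beta(\overline W)^{1/\beta}\lesssim\Gamma LR^{-k}.$$

In both cases, therefore,
$$1/\Gamma\lesssim\epsilon(\tau_1-1)+R_1^{-k}e^{\lambda/\beta}.$$
By (1), the stopping time is finite. The length of the path up to that time is at most
$$2R_1\int\frac{d\lambda}{\Gamma}\lesssim R_1\big(\tau_1\epsilon(\tau_1-1)+R_1^{\kappa'/\beta-k}\big)=o(R_1).$$
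For large $R_0$ this is less than $\delta R_1$, so the flow stops with $\lambda\ge\kappa'\tau_1$.

If $R_0$ is large enough, then at that time $L\le L_*$, and $D_j\ge B$ for every $j$ with $\kappa_j<k\beta$. Proposition 2 gives $L\to0$. By (9), the flow cannot settle in any of these bands. Hence $\kappa\ge k\beta$. ∎

For the next two proofs, fix $\beta_*$ such that $0<k\beta_*<\kappa_*$ and $\mathcal K\cap[k\beta_*,\kappa_*)=\emptyset$. This is possible because $\mathcal K$ is finite.

**Proof of Theorem 2.** The matrix $\overline W(0)$ does not depend on $\Lambda$, and it is $\beta_*$-regular by Lemma 3(1). The initial output is zero, so $L(W(0))=\ln2<1$. For large $\Lambda$, Proposition 3 gives $L\to0$ and $\kappa\ge k\beta_*$. Hence $\kappa=\kappa_*$.

If $\kappa=d$, every limit point of $\overline W^\top\overline W$ has trace $1$ and largest eigenvalue $1/d$. It therefore equals $I_d/d$. ∎

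**Proof of Theorem 3.** Since $\mathbb E|s|^{k-2}<\infty$, the gradient $\nabla L$ is locally Lipschitz wherever all nodes are nonzero. In that region, solutions are unique and depend continuously on the initial point.

*Reduction to two variables.* Let $O$ be an orthogonal map that permutes $\{\pm e_j\}$ and satisfies $Ov=\pm v$. Apply $O$ to all nodes, and reverse the outer signs if $Ov=-v$. This preserves $L$. After the corresponding relabeling of the nodes, these maps form a group of isometries of the parameter space. Its fixed set is the plane $\{W_{\alpha,\rho}:\alpha,\rho\in\mathbb R\}$, so $\nabla L$ is tangent to this plane.

For $\alpha,\rho>0$, put $P=\alpha|v^\top x|$, $Y_j=\rho|e_j^\top x|$ and $Y_{\max}=\max_jY_j$. Then
$$y\phi=f(P,Y):=(1+b)\sum_j\big[(P+Y_j)^k+\mathrm{sgn}(P-Y_j)|P-Y_j|^k\big].$$
The flow in the plane satisfies
$$m\alpha\dot\alpha=\mathbb E\big[|\ell'(f)|\,P\,\partial_Pf\big],\qquad m\rho\dot\rho=\mathbb E\Big[|\ell'(f)|\sum_jY_j\,\partial_{Y_j}f\Big]. \tag{10}$$
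Here $\partial_Pf\asymp(P+Y_{\max})^{k-1}$, and
$$\partial_{Y_j}f=k(1+b)\big[(P+Y_j)^{k-1}-|P-Y_j|^{k-1}\big]\ge0.$$
Thus $\alpha$ and $\rho$ are non-decreasing, no node vanishes, and $f\ge P^k$. Proposition 2 gives $L\to0$.

*Comparison of $\rho$ with $\alpha$.* On $\{Y_{\max}\ge P\}$ we have
$$\sum_jY_j\,\partial_{Y_j}f\gtrsim PY_{\max}^{k-1}\gtrsim P\,\partial_Pf.$$
The density of $(P,Y)$ is at most $2^dp(0)/(\alpha\rho^{d-1})$ everywhere. Since $\alpha$ and $\rho$ are non-decreasing, it is at least half of this bound on a neighborhood of the origin in $[0,\infty)^d$ that does not depend on time.

The function $|\ell'(f)|P\,\partial_Pf$ of $(P,Y)$ does not depend on time either. It is positive almost everywhere, and it is Lebesgue integrable on $\{Y_{\max}<P\}$ because $f\ge P^k$. So the set $\{Y_{\max}\ge P\}$ contributes at least a fixed fraction of the first expectation in (10). Consequently, $\rho\dot\rho\ge c\,\alpha\dot\alpha$ for some $c>0$ independent of time.

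*Conclusion.* Every limit point of $\overline W$ has the form $W_{\alpha_*,\rho_*}$. The last inequality and $R\to\infty$ give $\rho_*>0$, and Theorem 1 gives $\alpha_*>0$. Such a point is $\beta_*$-regular by Lemma 3(1).

At some finite time, the flow satisfies the hypotheses of Proposition 3 for this point, with strict inequalities. By continuous dependence, so does every flow started sufficiently near $W_{\alpha,\rho}$. All these flows have $L\to0$ and $\kappa=\kappa_*$. For the flow in the plane,
$$\cos\theta(a_iw_i,v)=\frac{\alpha}{\sqrt{\alpha^2+\rho^2}}=\|\overline Wv\|\to\kappa_*^{-1/2}.\qquad∎$$

**Proof of Theorem 4.** Let $r=\operatorname{rank}W_*$. By Theorem 1, $\kappa$ is the stable rank of $W_*$, and $\kappa\le k$. Hence $\kappa\le\min\{k,r\}$.

Conversely, let $0<k\beta<\min\{k,r\}$. By Lemma 3(2), $W_*$ is $\beta$-regular. Since $L\to0$, $R\to\infty$ and $W_*$ is a limit point, Proposition 3 applies at some time. It gives $\kappa\ge k\beta$. Now let $k\beta$ increase to $\min\{k,r\}$. ∎

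## Appendix D. Missing Proofs in Section 5

**Proof of Corollary 1.**

1) The set $\{v^\top x>0,\ w_1^\top x\le0\}$ has probability $\theta_1/(2\pi)$, and the loss is at least $\ln2$ on it. So $\theta_1\to0$. In the same way $\theta_2\to\pi$. Theorem 1 then gives $\kappa=1$.

2) Since $\sigma$ is strictly increasing, $\phi$ has the sign of $(w_1-w_2)^\top x$. Hence $\theta(w_1-w_2,v)\le\pi L/\ln2\to0$.

Suppose that $\kappa>1$, and let $W_*$ be a limit point of $\overline W$. By Theorem 4, $W_*$ has rank $2$ and $\kappa=\min\{k,2\}$. The difference of its rows is a positive multiple of $v$. The rows are therefore $u+\alpha_1v$ and $u+\alpha_2v$, with $0\ne u\perp v$ and $\alpha_1>\alpha_2$.

The component of $W_*^\top W_*v$ orthogonal to $v$ is $(\alpha_1+\alpha_2)u$, and it vanishes by Theorem 1. Thus $\alpha_2=-\alpha_1$ and $2\alpha_1^2=1/\kappa$. Both rows have squared norm $1/2$, which proves (4).

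For the last statement, choose $\beta$ with $1/k<\beta<\min\{1,1/(k-1)\}$. The matrix $\overline W(0)$ is $\beta$-regular by Lemma 3(3), and the initial loss is $\ln2$. For large $\Lambda$, Proposition 3 gives $L\to0$ and $\kappa\ge k\beta>1$, so (4) holds. ∎
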